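\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}

\title{One dimension per link: prescribed dynamics in strongly connected Kuramoto networks with a designed learning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kuramoto networks whose coupling strengths adapt through one common function of the phase difference, the learning rule. The network is split into $m\ge3$ clusters, possibly single oscillators, with equal natural frequencies inside each cluster and equitable links between clusters. The graph of clusters is strongly connected and has $d$ directed links. For a fixed graph and fixed frequencies and plasticity rates, we prove that every smooth diffeomorphism of $\R^{m+d-3}$ is approximated on a cube, with one further direction contracted, by a rescaled return map of the cluster dynamics under a suitable rule. Hence suitable rules produce attracting tori of every dimension from $2$ to $m+d-2$, which is $N^2-2$ for $N$ all-to-all coupled oscillators. The rule can be taken uniformly close to any rule that has a volume-contracting phase-locked state in general position. The motion then stays near that state, and there both dimensions are optimal. If every cluster contains a spanning tree, a change of the rule near zero makes the tori asymptotically stable in the whole network. The constructed rules have large derivatives, and the guaranteed basins of attraction are small.
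\end{abstract}

\section{Introduction}

Adaptive Kuramoto networks are a standard model for the interplay between synchronization and synaptic plasticity \cite{SYT,review}. A network of $N$ oscillators has $N$ phases and up to $N(N-1)$ coupling strengths. Each strength is a stable linear filter driven by a single phase difference, and all strengths use the same learning rule $\Gamma$. It is therefore unclear how many of these variables can take an independent part in the long-term motion, and what that motion can be.

The rigorous results suggest that the strengths add few degrees of freedom. Feketa, Schaum, and Meurer \cite{FSM} construct, for weak plasticity, an $m$-dimensional invariant torus that carries a formation of $m$ clusters. They give sufficient conditions for its stability in \cite{FSM2}. On this torus the strengths are functions of the phases. Linearization points in the same direction: at a phase-locked state, all but at most $2N$ eigenvalues are fixed by the decay rate of the strengths, whatever the rule; cf.\ \cite{BSY}. Richer motion, including chaos, has been found numerically in related adaptive models \cite{JM,RYK}. The paper \cite{FSM} asks about the mutual dynamics of the clusters, and about other invariant tori and their stability.

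We show that every link can contribute a dimension, and that the dynamics in these dimensions is essentially unrestricted. Let the partition satisfy the two structural conditions of \cite{FSM}, and let the graph of clusters be strongly connected, with $m\ge3$ nodes and $d$ links. By the choice of $\Gamma$ alone, a rescaled return map of the cluster dynamics approximates any given diffeomorphism on a cube of dimension $m+d-3$. This gives attracting tori of dimension up to $m+d-2$ in a phase space of dimension $m+d$. It also shows that a rule which sees only one phase difference can approximately execute any smooth invertible update of the whole rescaled vector of strengths, such as a small gradient step for a global cost. To our knowledge, attractors whose dimension grows like the number of links have not been established for this model before.

The design of oscillator dynamics through a coupling function is studied in \cite{OMA}. Realization theorems for arbitrary dynamics are known for recurrent neural networks \cite{FN}, where hidden units are added, and for parabolic equations \cite{Pol}, where the phase space is infinite-dimensional. Here the network is fixed, the only freedom is one function of one variable, and almost the whole phase space has to be used. The proof exploits the instants at which a phase difference turns around. The square-root sensitivity at such instants is familiar from grazing impacts \cite{Nor}. We use an approximation theorem of Turaev \cite{Tur}, and the device of Ruelle and Takens \cite{RT} of placing the factors of a composition in disjoint regions. The main new ingredient is a periodic solution, on every strongly connected graph with at least three nodes, whose turning points control and observe all coupling strengths.

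Section~\ref{sec2} introduces the model and shows how turning points shape its return maps. Section~\ref{sec3} contains the main theorem and its proof. In Section~\ref{sec4} the rule is adjusted so that the cluster formation itself is stable. Section~\ref{sec5} discusses limitations and open questions.

\subsection*{Notation}
We write $\mathcal T_m$ for the $m$-dimensional torus and $|\cdot|_0$ for the maximum norm on $C(\mathcal T_1)$. Smooth means $C^\infty$. A link $e=(s,r)$ carries input from node $r$ to node $s$, and $x_e=x_r-x_s$ for a vector $x$ indexed by the nodes. The sum $\sum_{e\to s}$ runs over the links entering $s$. A \emph{block} is a maximal connected subgraph without a cut vertex of the underlying undirected graph. For a vector $y$ and a covector $l$, the operator $x\mapsto l(x)y$ is denoted by $yl$. A \emph{shear} is a map $x\mapsto x+g(l(x))y$ with $l(y)=0$ and $g:\R\to\R$ smooth.

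\section{Return maps of adaptive Kuramoto networks}\label{sec2}

\subsection{The network and its cluster manifold}

Let $(\mathcal V,\mathcal E)$ be a directed graph on $N$ nodes without self-loops. The model of \cite{FSM} is
\begin{equation}\label{net}
\dot\theta_i=w_i+\sum_{j:(i,j)\in\mathcal E}k_{ij}\sin(\theta_j-\theta_i),\qquad
\dot k_{ij}=-\gamma k_{ij}+\mu\Gamma(\theta_j-\theta_i),
\end{equation}
where $i\in\mathcal V$, $(i,j)\in\mathcal E$, and $\gamma,\mu>0$. Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$ be a partition of $\mathcal V$ that satisfies the structural conditions of \cite{FSM}:
\begin{itemize}
\item[(A1)] $w_i=\bar w_s$ for all $i\in\mathcal P_s$;
\item[(A2)] for $s\ne r$, every node of $\mathcal P_s$ receives the same number $c_{sr}\ge0$ of links from $\mathcal P_r$.
\end{itemize}
The \emph{graph of clusters} has the nodes $1,\dots,m$ and the links $e=(s,r)$ with $c_e=c_{sr}>0$. Let $d$ be the number of these links.

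The \emph{cluster manifold} $\mathcal M$ consists of the states with $\theta_i=\varphi_s$ on $\mathcal P_s$, with a common strength $k_{sr}$ on the links from $\mathcal P_r$ to $\mathcal P_s$, and with strength $\mu\Gamma(0)/\gamma$ on the links inside clusters. It is invariant and carries the system
\begin{equation}\label{quo}
\dot\varphi_s=\bar w_s+\sum_{e\to s}c_ek_e\sin\varphi_e,\qquad
\dot k_e=-\gamma k_e+\mu\Gamma(\varphi_e)
\end{equation}
on $\mathcal T_m\times\R^d$. The partition into single oscillators always satisfies (A1) and (A2), and then \eqref{quo} is \eqref{net} itself.

Factoring out the common rotation of the phases gives the \emph{reduced system}. Its state $X\in\mathcal T_{m-1}\times\R^d$ has dimension $n=m+d-1$. Its divergence
\begin{equation}\label{div}
\operatorname{div}(X)=-\gamma d-\sum_ec_ek_e\cos\varphi_e
\end{equation}
does not depend on $\Gamma$. Throughout, $p=m+d-3$ and $\mathcal C=[-1,1]^{p+1}$.

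\begin{definition}
A \emph{locked state} of a continuous rule $\Gamma^*$ is an equilibrium $X^*=(\varphi^*,k^*)$ of the reduced system with $\Gamma=\Gamma^*$. It is \emph{regular} if $\varphi_r^*-\varphi_s^*\notin\frac\pi2\mathbb Z$ for $r\ne s$, the $d$ points $\varphi_e^*\in\mathcal T_1$ are distinct, and $\operatorname{div}(X^*)<0$.
\end{definition}

\subsection{Turning points and shears}

Let $X_0(t)$ be a $T$-periodic solution of the reduced system with a smooth rule $\Gamma_0$. A \emph{turning point} is a pair $a=(e,t_a)$ with $t_a\in[0,T)$ and $\dot\varphi_e(t_a)=0$. Its \emph{value} is $\bar\varphi_a=\varphi_e(t_a)$. Assume that turning points exist, that $\ddot\varphi_e(t_a)\ne0$ at each of them, and that their values are pairwise distinct. Then $T$ is the least period. Choose the time origin so that no $\varphi_e(0)$ is a turning value.

Let $\Omega(t)$ be the fundamental matrix of the linearization along $X_0$, with $\Omega(0)=I$, and put
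\begin{equation}\label{yl}
y_a=\Omega(t_a)^{-1}\partial_{k_e},\qquad l_a=d\varphi_e\circ\Omega(t_a).
\end{equation}
Then $l_a\ne0$, $l_a(y_a)=0$, and $l_a(\dot X_0(0))=0$. So $y_a$ and $l_a$ descend to the space $W=\R^n/\R\dot X_0(0)$ of dimension $D=p+1$. Let $A$ be the map of $W$ induced by $\Omega(T)$. We identify $W$ with the cross-section $\varphi_{e_0}=\varphi_{e_0}(0)$, for a fixed link $e_0$, with origin at $X_0(0)$.

For a family $g=(g_a)$ of smooth functions let $P_g:W\to W$ be the map that applies the shears $x\mapsto x+g_a(l_a(x))y_a$ in the order of increasing $t_a$, and then applies $A$. Shears with equal $t_a$ commute.

\begin{lemma}\label{lem1}
For every $g$ and every compact set in $W$ there are smooth rules $\Gamma_\varepsilon$ with $|\Gamma_\varepsilon-\Gamma_0|_0=O(\sqrt\varepsilon)$ whose Poincar\'e maps $\Pi_\varepsilon$ along $X_0$ satisfy $\varepsilon^{-1}\Pi_\varepsilon(\varepsilon x)\to P_g(x)$ on this set, with all derivatives, as $\varepsilon\to0$.
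\end{lemma}

\begin{IEEEproof}
With smooth compactly supported functions $h_a$ to be chosen, put
\[
\Gamma_\varepsilon(\psi)=\Gamma_0(\psi)+\frac{\sqrt\varepsilon}{\mu}\sum_ah_a\Big(\frac{\psi-\bar\varphi_a}{\varepsilon}\Big).
\]
The deviation $\zeta=(X-X_0)/\varepsilon$ satisfies
\begin{equation}\label{dev}
\dot\zeta=J(t)\zeta+O(\varepsilon)+\sum_{e,a}\frac1{\sqrt\varepsilon}\,
h_a\Big(\frac{\varphi_e(t)-\bar\varphi_a}{\varepsilon}+d\varphi_e(\zeta)\Big)\partial_{k_e},
\end{equation}
where the Jacobian $J(t)$ and $\varphi_e(t)$ are taken along $X_0$.

For $\|\zeta\|\le R$ with $R\ge1$, the term $(e,a)$ and its $\zeta$-derivatives are $O(\varepsilon^{-1/2})$ and vanish unless $|\varphi_e(t)-\bar\varphi_a|=O(R\varepsilon)$. The turning values are distinct. So these times lie in finitely many intervals of length $O(R\varepsilon)$ around transversal crossings and, if $e$ is the link of $a$, in one interval of length $O(\sqrt{R\varepsilon})$ around $t_a$. For small $\varepsilon$ the sum in \eqref{dev} thus has $L^1$-norm $O(\sqrt R)$ on $[0,T]$. Gronwall's inequality keeps $\|\zeta\|$ below a sufficiently large $R$. It also bounds each derivative of $\zeta(t)$ with respect to $\zeta(0)$ uniformly in $\varepsilon$.

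The sum acts only on the strengths, so $d\varphi_e(\zeta)$ is uniformly Lipschitz in $t$. As $\varepsilon\to0$, the transversal crossings therefore contribute nothing, and the passage through $t_a$ produces the jump $\tilde g_a(d\varphi_e(\zeta))\partial_{k_e}$, where
\begin{equation}\label{abel}
\tilde g_a(y)=\int_{\R}h_a\big(y+\tfrac12\ddot\varphi_e(t_a)\tau^2\big)\,d\tau .
\end{equation}
In the variable $\Omega(t)^{-1}\zeta$ this jump is the shear with data $\tilde g_a,l_a,y_a$. The convergence of $\zeta(T)$ is uniform, and the derivative bounds extend it to all derivatives. The perturbation is inactive near $t=0$ and $t=T$, so the passage to the cross-section tends to the projection along $\dot X_0(0)$.

It remains to achieve $\tilde g_a=g_a$ on a given bounded interval. If $\ddot\varphi_e(t_a)<0$, then \eqref{abel} is a positive multiple of Abel's integral $\int_{-\infty}^yh_a(u)(y-u)^{-1/2}du$. Cut $g_a$ off to the left of the interval, take for $h_a$ the appropriate multiple of $\int_{-\infty}^yg_a'(u)(y-u)^{-1/2}du$, and cut $h_a$ off to the right of the interval. The other sign is symmetric.
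\end{IEEEproof}

\subsection{Auxiliary results on compositions of shears}

\begin{theorem}[{\cite[Lemma~2]{Tur}}]\label{tur}
Every smooth volume- and orientation-preserving diffeomorphism of $\R^D$, $D\ge2$, can be approximated in $C^q$, for any $q$ and on any compact set, by compositions of maps
$x\mapsto(x_2,\dots,x_D,(-1)^{D+1}x_1+h(x_2,\dots,x_D))$ with polynomial $h$.
\end{theorem}

Every polynomial is a linear combination of powers of linear forms, and every matrix of determinant one is a product of linear shears. The approximating maps are therefore compositions of shears.

\begin{definition}\label{rich}
A periodic solution as above is \emph{rich} if $0<\det A<1$ and some set $\mathcal S$ of its turning points has these properties:
\begin{itemize}
\item[(R1)] the $y_a$, $a\in\mathcal S$, span $W$, and the $l_a$, $a\in\mathcal S$, span $W^*$;
\item[(R2)] the matrix $(l_a(y_b))_{a,b\in\mathcal S}$ has nonzero off-diagonal entries and a nonzero principal $3\times3$ minor.
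\end{itemize}
\end{definition}

\begin{lemma}\label{lem2}
Let $X_0$ be rich, let $\zeta=(x,z)\in\R^p\times\R$ be linear coordinates on $W$, and let $F$ be a smooth diffeomorphism of $\R^p$. For any $q\in\mathbb N$ and $\delta>0$ there are $g$, $M\in\mathbb N$, and $\zeta^\circ\in W$ with
\[
\big\|P_g^M(\zeta^\circ+\zeta)-\zeta^\circ-(F(x),0)\big\|_{C^q(\mathcal C)}<\delta .
\]
The sets $P_g^j(\zeta^\circ+\mathcal C)$, $0<j<M$, can be placed arbitrarily far from $\zeta^\circ$.
\end{lemma}

\begin{IEEEproof}
In parts (a)--(d) we allow a different family $g$ in each iteration. Part (e) removes this freedom. Part (a) is a case of McLaughlin's classification of groups generated by transvections \cite{McL}, and part (c) follows the use of the Weyl group in \cite{ST}. We give direct arguments.

\emph{(a) The operators $N_a=y_al_a$ generate the Lie algebra $\mathfrak{sl}(W)$.}
Let $\mathfrak g$ be the generated algebra and label the indices of the nonzero minor by $1,2,3$. Then $W=W'\oplus W''$ with $W'=\operatorname{span}(y_1,y_2)$ and $W''=\ker l_1\cap\ker l_2$, and $N_1,N_2$ generate $\mathfrak{sl}(W')$. Split $y_a=y_a'+y_a''$ and $l_a=l_a'+l_a''$ accordingly. As an $\mathfrak{sl}(W')$-module, $\mathfrak g$ contains the isotypic components of its elements. In particular it contains
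\[
y_a'l_a''+y_a''l_a'\quad(a\in\mathcal S)\qquad\text{and}\qquad N_0=\tfrac c2I_{W'}+y_3''l_3'',
\]
where $c=l_3'(y_3')=-l_3''(y_3'')$. The number $l_3''(y_3'')$ is a Schur complement in the nonzero minor, so $c\ne0$.

The eigenvalues of $\operatorname{ad}N_0$ lie in $\{c/2,3c/2\}$ on $\operatorname{Hom}(W'',W')$ and have the opposite sign on $\operatorname{Hom}(W',W'')$. Hence $y_a'l_a''$ and $y_a''l_a'$ lie in $\mathfrak g$ separately. By (R2), $y_a'\ne0$ and $l_a'\ne0$. Acting with $\mathfrak{sl}(W')$ and using (R1), we obtain both $\operatorname{Hom}$ spaces in full. Together they generate $\mathfrak{sl}(W)$.

\emph{(b) A semigroup with interior.}
Put $\rho=(\det A)^{1/D}$ and $\tilde A=A/\rho$. A \emph{word of length $M$} is a composition of $M$ maps of the form $\rho^{-1}P_g$. Words with linear functions $g_a$ form a semigroup $\mathcal R\subset\SL(W)$. It is generated by $\tilde A\mathcal U$, where $\mathcal U$ is the set of time-ordered products of the factors $I+s_aN_a$, $s_a\in\R$.

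The complex Zariski closures of $\tilde A^{-M}(\tilde A\mathcal U)^M$ are irreducible, contain $I$, and increase with $M$. They stabilize at a variety $\mathcal Z$ with $\tilde A^{-1}\mathcal Z\tilde A\,\mathcal U\subset\mathcal Z$. Comparing dimensions gives $\tilde A^{-1}\mathcal Z\tilde A=\mathcal Z$, so $\mathcal Z\mathcal U\subset\mathcal Z$. By (a), $\mathcal Z$ contains $\SL(W)$. For large $M$ the polynomial parametrization of $(\tilde A\mathcal U)^M$ thus has full rank at a real point. So the interior $\mathcal I$ of $\mathcal R$ in $\SL(W)$ is nonempty. Note that $\mathcal I\mathcal R\subset\mathcal I$.

\emph{(c) $\mathcal R=\SL(W)$.}
Take an element of $\mathcal I$ with simple eigenvalues whose arguments lie in $\pi\mathbb Q$. Perturbing a suitable power gives $\Delta\in\mathcal I$ with distinct positive eigenvalues. We work in an eigenbasis of $\Delta$, ordered by increasing eigenvalue. If $u$ is upper and $v$ is lower unitriangular, then $\Delta^tu\Delta^{-t}\to I$ and $\Delta^{-t}v\Delta^t\to I$ as $t\to\infty$. Since $\mathcal I$ is open,
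\begin{equation}\label{absorb}
\Delta^tu\in\mathcal I\quad\text{and}\quad v\Delta^t\in\mathcal I\qquad\text{for all large integers }t.
\end{equation}

For $Y$ in the open set $\mathcal I\tilde A$, the whole line $Y(I+sN_1)$, $s\in\R$, lies in $\mathcal I$. The trailing principal minors of orders $1,\dots,D-1$ are affine functions of $s$. For $Y=I$ they equal $1+s\sum_{i>j}(N_1)_{ii}$, and after a small conjugation of $\Delta$ they are nonconstant with distinct zeros. This property is Zariski open in $Y$, so it holds for some $Y\in\mathcal I\tilde A$.

Hence, for each $j<D$, some element of $\mathcal I$ has a vanishing trailing minor of order $D-j$ and of no other order. Write its Bruhat decomposition as $u\pi_jv$, with $u,v$ as above and $\pi_j$ monomial. The matrix $\pi_j$ has the same trailing minors, so its permutation is the transposition $(j,j+1)$. By \eqref{absorb} for $u^{-1}$ and $v^{-1}$, we have $\Delta^t\pi_j\Delta^t\in\mathcal I$ for large $t$. The product of these $D-1$ monomial matrices permutes the axes cyclically and has determinant one, so its $2D$-th power is $I$. Thus $I\in\mathcal I$. As $\SL(W)$ is connected, $\mathcal R=\SL(W)$.

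\emph{(d) Approximation.}
Every shear is conjugate in $\SL(W)$ to a shear with the data $y_1,l_1$. By (c) it is a word whose length depends on its data $y,l$ but not on its function. Gaussian elimination writes all elements of $\SL(W)$ as products of elementary matrices in one fixed pattern. They are therefore words of one common length $M_0$.

The diffeomorphism $\Phi(x,z)=(F(x),z/\det DF(x))$ has Jacobian one. By Theorem~\ref{tur} it is $\delta/2$-close in $C^q(\mathcal C)$ to a word $\tilde\Phi$. Its length $M_1$ can be made arbitrarily large by appending the identity. With $M=M_0+M_1$, the map $\operatorname{diag}(\rho^{-M}I_p,\rho^{pM})\circ\tilde\Phi$ is a word of length $M$. Conjugation by a dilation preserves the form of $P_g$. Multiplying the word by $\rho^M$, we thus find families $g^1,\dots,g^M$ with
\[
P_{g^M}\circ\dots\circ P_{g^1}=\operatorname{diag}\big(I_p,(\det A)^M\big)\circ\tilde\Phi .
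\]
For large $M\ge4$ this map is $\delta$-close to $(F(x),0)$.

\emph{(e) One family for all iterations.}
Consider families of constant functions $u^j=(u_a^j)$ and points $\zeta^j$ with $\zeta^{j+1}=P_{u^j}(\zeta^j)$, $j\in\mathbb Z/M\mathbb Z$. These periodic orbits form a linear space. Let $o_a^j$ be the argument fed to the function with index $a$ in iteration $j$. It is a linear functional on this space.

We claim that $o_a^j\ne o_a^{j'}$ for $j\ne j'$. By (R1) any point can be steered to any other in one iteration. So some orbit has $o_a^j\ne0$ and vanishes outside the iterations $j-1,j,j+1$. This settles nonadjacent $j,j'$. If $o_a^j=o_a^{j+1}$, cyclic symmetry gives $o_a^j=o_a^{j+2}$, which has just been excluded.

Fix an orbit on which, for each $a$, the $M$ numbers $o_a^j$ are distinct. For large $R$ we can define smooth functions $g_a$ by
\[
g_a(Ro_a^j+y)=Ru_a^j+g_a^j(y)
\]
for all $j$ and all $y$ in the bounded range that is needed, because the shifted ranges are disjoint. Then
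$P_g^j(R\zeta^1+\zeta)=R\zeta^{j+1}+P_{g^j}\circ\dots\circ P_{g^1}(\zeta)$ near $\mathcal C$ for $1\le j\le M$. The points $\zeta^j$ are distinct, since the arguments of the earliest shear are. Take $\zeta^\circ=R\zeta^1$.
\end{IEEEproof}

\section{Prescribed dynamics on the cluster manifold}\label{sec3}

\subsection{Main result}

Given a reduced state $X^\circ$, a link $e_0$, and $\varepsilon>0$, consider the hyperplane $\varphi_{e_0}=\varphi^\circ_{e_0}$. As coordinates $(x,z)\in\R^p\times\R$ on it, take the deviations from $X^\circ$ of the $d$ strengths and then of $m-2$ independent phase differences, all divided by $\varepsilon$. For $m\ge3$ the vector $x$ contains all the strengths.

\begin{definition}
A rule \emph{realizes} a map $F:\R^p\to\R^p$ in an open set $U$ with accuracy $(q,\delta)$ if the following holds for some $X^\circ,e_0,\varepsilon$. A ball of the hyperplane that contains $\mathcal C$ is transversal to the reduced flow, the first-return map $\Pi$ to this ball is defined on $\mathcal C$, the corresponding arcs of trajectories lie in $U$, and
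\[
\|\Pi(x,z)-(F(x),0)\|_{C^q(\mathcal C)}<\delta .
\]
\end{definition}

\begin{theorem}\label{main}
Fix the graph, the frequencies, and $\gamma,\mu>0$ in \eqref{net}. Let the partition $\mathcal P$ satisfy (A1), (A2), and
\begin{itemize}
\item[(B)] $m\ge3$ and the graph of clusters is strongly connected.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] Some continuous rule has a regular locked state.
\item[(ii)] Let $\Gamma^*$ be any continuous rule with a regular locked state $X^*$, and let $U$ be a neighborhood of $X^*$. For every smooth diffeomorphism $F$ of $\R^{m+d-3}$, every $q\in\mathbb N$, and every $\delta>0$, there is a trigonometric polynomial $\Gamma$ with $|\Gamma-\Gamma^*|_0<\delta$ that realizes $F$ in $U$ with accuracy $(q,\delta)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{main}(ii), each of the following occurs for some trigonometric polynomial $\Gamma$ with $|\Gamma-\Gamma^*|_0<\delta$.
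\begin{itemize}
\item[(a)] System \eqref{quo} has any prescribed finite number of exponentially stable invariant $C^1$ tori over $U$, of any prescribed dimensions between $2$ and $m+d-2$. They are invariant under the common rotation of the phases.
\item[(b)] The reduced system has a uniformly hyperbolic attracting set in $U$ with $\lfloor(m+d-3)/2\rfloor$ unstable directions.
\item[(c)] At each return from $\mathcal C$, the rescaled vector of all $d$ strengths is updated by a prescribed smooth diffeomorphism of $\R^d$, up to an error $\delta$ in $C^q$.
\end{itemize}
\end{corollary}

\begin{remark}[Optimality]
Let $U$ be a ball around $X^*$ on which \eqref{div} is negative. Then, for any $C^1$ rule, $U$ contains no closed invariant hypersurface, because the enclosed region would be invariant and would lose volume. So the dimension $m+d-2$ in (a) cannot be raised. Likewise, at a fixed point of a return map whose orbit lies in $U$, the Jacobian is less than one. Hence the map $\zeta\mapsto2\zeta$ of the full cross-section cannot be approximated, and the dimension $m+d-3$ in Theorem~\ref{main}(ii) is optimal too.
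\end{remark}

\begin{remark}
For $m=2$, the variables $\varphi_2-\varphi_1$ and $c_{12}k_{12}+c_{21}k_{21}$ obey a closed two-dimensional system, and the remaining variable is a stable linear filter. So three clusters are needed for chaos on $\mathcal M$. The smallness condition (A3) of \cite{FSM}, which involves $\Gamma'$, is not imposed here. Indeed, $|\cdot|_0$ cannot be replaced by the $C^1$ norm in Theorem~\ref{main}: an exponentially stable locked state persists under $C^1$-small changes of the rule and keeps attracting a fixed neighborhood.
\end{remark}

\subsection{Proof of Theorem~\ref{main}}

For (i), choose a spanning tree directed away from a root, and add one link entering the root. Each node $s$ now has exactly one chosen incoming link $e$. For a real number $w_0$, put $k_e^*=(w_0-\bar w_s)/(c_e\sin\varphi_e^*)$ on the chosen links and $k_e^*=0$ on the others. This is a locked state of any rule with $\mu\Gamma^*(\varphi_e^*)=\gamma k_e^*$. Its divergence is $-\gamma d-\sum(w_0-\bar w_s)\cot\varphi_e^*$, summed over the chosen links. At most two of these $m\ge3$ links are opposite to each other, so $\sum\cot\varphi_e^*\ne0$ for generic $\varphi^*$. A suitable $w_0$ makes the divergence negative.

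For (ii), we construct a rich periodic solution near $X^*$. A rescaling turns the network into a linear oscillator with $m-1$ modes (Steps 1 and 2). Along a quasiperiodic solution of this oscillator we prove the two spanning properties (Steps 3 and 4). The second is the delicate one, since $d-m+1$ directions of the strengths are invisible in the linear limit. We then select the set $\mathcal S$, close the orbit, and apply the two lemmas (Steps 5 and 6).

\medskip\noindent\emph{Step 1. Rescaling.}
For small $\alpha,\nu>0$ and smooth functions $G_e$ put
\begin{equation}\label{scale}
\varphi=\varphi^*+\alpha\xi,\quad
k_e=k_e^*+\frac{\alpha\kappa_e}{\nu c_e\sin\varphi_e^*},\quad t=\nu\tau,\quad
\mu\Gamma_0(\varphi_e^*+\alpha y)=\gamma k_e^*+\frac{\alpha G_e(y)}{\nu^2c_e\sin\varphi_e^*}.
\end{equation}
Here $\xi$ lies in $E=\R^m/\R(1,\dots,1)$, and $y$ ranges over a fixed bounded interval. For small $\alpha$ the last formula concerns $d$ disjoint arcs, so the $G_e$ can be chosen independently. The reduced system becomes
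\begin{equation}\label{res}
\xi'=B_\alpha(\xi)\kappa+\nu f(\alpha,\xi),\qquad \kappa_e'=G_e(\xi_e)-\gamma\nu\kappa_e,
\end{equation}
where $(B_\alpha(\xi)\kappa)_s=\sum_{e\to s}\kappa_e\sin(\varphi_e^*+\alpha\xi_e)/\sin\varphi_e^*$. The function $f$ is smooth, also at $\alpha=0$, because $X^*$ is locked.

For $h\in\R^d$ let $(L_hx)_s=\sum_{e\to s}h_ex_e$. Then
\[
B_\alpha(\xi)\kappa=B_0\kappa+\alpha K_\kappa\xi+\alpha^2Q_\kappa(\xi,\xi)+O(\alpha^3),
\]
where all terms take values in $E$ and
\[
(B_0\kappa)_s=\sum_{e\to s}\kappa_e,\qquad
K_\kappa=L_h\ \text{ with }h_e=\kappa_e\cot\varphi_e^*,\qquad
Q_\kappa(x,y)_s=-\frac12\sum_{e\to s}\kappa_ex_ey_e .
\]
For $\alpha=\nu=0$ and $G_e(y)=\sigma_ey$ we obtain the \emph{limit system}
\begin{equation}\label{lim}
\xi'=B_0\kappa,\qquad\kappa_e'=\sigma_e\xi_e,\qquad\text{so that}\quad\xi''=L\xi\quad\text{with }L=L_\sigma .
\end{equation}

\medskip\noindent\emph{Step 2. Choice of $\sigma$ and of a solution.}
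We first record a consequence of regularity. Let $\mathcal H$ be the space of all $h\in\R^d$, extended by zero to absent links, such that
\begin{itemize}
\item[(H1)] for each block $\mathcal B$ there are numbers $\eta_r$, $r\in\mathcal B$, with sum zero and with $h_{sr}=\eta_r$ for all distinct $s,r\in\mathcal B$;
\item[(H2)] $\sum_{e\to s}h_e\tan\varphi_e^*$ does not depend on $s$.
\end{itemize}
Then $\dim\mathcal H\le1$. To see this, suppose that the sums in (H2) vanish, and take a block $\mathcal B$ with at most one cut vertex. Put $z_r=\exp(2\mathrm i\varphi_r^*)$. The rational function $\sum_{r\in\mathcal B}\eta_r(z_r-z)/(z_r+z)$ has at most $|\mathcal B|$ poles, all simple. It vanishes at $0$, at $\infty$, and at $z_s$ for each of the at least $|\mathcal B|-1$ nodes $s\in\mathcal B$ that are not cut vertices. So it is zero, and $\eta=0$ because the points $-z_r$ are distinct. Removing blocks one by one gives $h=0$. Let $h^\circ$, possibly zero, span $\mathcal H$.

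Next we choose $\sigma$. If $\sigma$ has distinct positive entries on a spanning tree directed away from a root and vanishes elsewhere, then the eigenvalues of $L$ on $E$ are the negatives of these entries. Near such a point $L$ has simple eigenvalues $-\omega_j^2$, $j=1,\dots,m-1$, and $\sigma\mapsto\omega$ is a submersion. Let $u^j$ be the eigenvectors and $v^j$ the dual basis of $E^*$, whose elements we view as vectors with sum zero. For $e=(s,r)$, the derivative of $-\omega_j^2$ with respect to $\sigma_e$ is $v_s^ju_e^j$.

None of these derivatives vanishes identically. Indeed, the characteristic polynomial $P(z,\sigma)$ of $L$ on $E$ is monic in $z$ and has degree one in each group of variables $(\sigma_e)_{e\to s}$. In a factorization $P=P_1P_2$, each group occurs in exactly one factor. Let $I_1$ be the set of nodes whose groups occur in $P_1$. Restricting $\sigma$ to a spanning tree with root $r$ gives $\deg_zP_1=|I_1\setminus\{r\}|$. By (B) every node can be the root, so $I_1$ is empty or contains all nodes. Hence $P$ is irreducible. If a root of $P$ were independent of $\sigma_e$ on an open set, then $P$ would divide $\partial P/\partial\sigma_e$. This is impossible, since that polynomial has lower degree in $z$ and is nonzero, as the trace of $L$ shows.

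We can therefore fix $\sigma$, with all entries nonzero, such that
\begin{itemize}
\item[(S1)] the $\omega_j$ are rationally independent and $\omega_i^2\ne2\omega_j^2$ for all $i,j$;
\item[(S2)] $u_e^j\ne0$ and $v_s^j\ne0$ for all $j,e,s$;
\item[(S3)] $\sigma_eh_{e'}^\circ+\sigma_{e'}h_e^\circ\ne0$ whenever $e\ne e'$ and $h_e^\circ\ne0$.
\end{itemize}
Since $B_0$ is onto, \eqref{lim} has a solution with
\[
\xi(\tau)=\sum_jb_ju^j\cos\vartheta_j,\qquad\vartheta_j=\omega_j\tau+\vartheta_j(0),
\]
where $b_1=1$, the other $b_j$ are small and nonzero, and no $\xi_e'(0)$ vanishes.

Regard $\xi_e'$ as a function of $\vartheta\in\mathcal T_{m-1}$ and let $H_e$ be its zero set. The first mode dominates. So $H_e$ consists of two analytic graphs over $(\vartheta_2,\dots,\vartheta_{m-1})$, which are exchanged by the \emph{half-turn} $\vartheta\mapsto\vartheta+(\pi,\dots,\pi)$, and $\xi_e''\ne0$ on $H_e$. By (S1), every nonempty open subset of $H_e$ is visited at arbitrarily late times.

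The set $H_e$ is invariant under each reflection $\vartheta_j\mapsto\pi-\vartheta_j$, which changes the sign of $\cos\vartheta_j$ only. On $H_e$ the vector $(\sin\vartheta_j)_j$ fills a neighborhood of zero in a hyperplane. These two facts give:
\begin{itemize}
\item[($*$)] An affine function of the $\cos\vartheta_j$ and $\sin\vartheta_j$ that vanishes on $H_e$ is a constant multiple of $\xi_e'$. A linear combination of the $\cos\vartheta_i\sin\vartheta_j$ that vanishes on $H_e$ equals $\lambda(\xi)\xi_e'$ for some $\lambda\in E^*$.
\end{itemize}

For the turning points $a=(e,\tau_a)$ of this solution with $\tau_a>0$, define $y_a$ and $l_a$ on $\R^n$ as in \eqref{yl}, in the coordinates $(\xi,\kappa)$. In Steps 3 and 4 we use only those turning points of each link $e$ whose angles lie in an arbitrary given open dense subset of $H_e$.

\medskip\noindent\emph{Step 3. The $y_a$ span $\R^n$.}
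A covector that annihilates these $y_a$ is the initial value of a solution $(\xi^\dagger,\kappa^\dagger)$ of the system adjoint to \eqref{lim}, with $\kappa_e^\dagger=0$ at the turning points of $e$. For $e=(s,r)$ we have $(\kappa_e^\dagger)'=-\xi_s^\dagger$, and $(\xi^\dagger)''=L^\top\xi^\dagger$. Hence $\kappa_e^\dagger$ is a constant plus $\chi_s$, where $\chi(\tau)\in E^*$ satisfies $\chi'=-\xi^\dagger$ and $\chi''=L^\top\chi$. By ($*$) the constants vanish and $\chi_s=\lambda_e\xi_e'$ for every link $e$ entering $s$. It remains to show that $\chi=0$.

Suppose that two links enter some node $s$. The two functions $\xi_e'$ are linearly independent, because the values of $\xi'$ span $E$. So $\chi_s\equiv0$, and (S2) gives $\chi\equiv0$.

Otherwise the graph is a directed cycle with links $e_s=(s,s+1)$. The relation $\sum_s\chi_s=0$ forces all $\lambda_e$ to equal one number $\lambda$. Comparing
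\[
\chi_s''=\sigma_{e_{s-1}}\chi_{s-1}-\sigma_{e_s}\chi_s\qquad\text{with}\qquad
\xi_{e_s}''=\sigma_{e_{s+1}}\xi_{e_{s+1}}-\sigma_{e_s}\xi_{e_s}
\]
gives $\lambda\sigma_{e_{s-1}}\xi_{e_{s-1}}'=\lambda\sigma_{e_{s+1}}\xi_{e_{s+1}}'$. Since $m\ge3$, this forces $\lambda=0$.

\medskip\noindent\emph{Step 4. The rescaled $l_a$ have rank $n-1$.}
Decompose $\R^d=Y_0\oplus Y_1\oplus Y_2$ so that
\[
Y_1\oplus Y_2=\ker B_0,\qquad Y_2=\{\kappa\in\ker B_0:K_\kappa=0\}.
\]
Let $\Theta_\alpha$ be the linear map that fixes $E$ and multiplies $Y_j$ by $\alpha^{-j}$. Linearize \eqref{res} along any solution, and take the initial variation $\Theta_\alpha(x,\kappa^0+\kappa^1+\kappa^2)$ with $\kappa^j\in Y_j$. Substitute
\[
\delta\kappa=\exp(-\gamma\nu\tau)(\alpha^{-1}\kappa^1+\alpha^{-2}\kappa^2)+\delta\tilde\kappa .
\]
Then $(\delta\xi,\delta\tilde\kappa)$ starts at $(x,\kappa^0)$ and solves the linearized system with the additional term
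\[
\exp(-\gamma\nu\tau)\big(K\xi+Q(\xi,\xi)+O(\alpha)\big),\qquad K=K_{\kappa^1},\quad Q=Q_{\kappa^2},
\]
in the equation for $\delta\xi'$. Consequently, at a nondegenerate turning point, the covector $\hat l_a=l_a\Theta_\alpha$ extends to $\alpha=0$. It is jointly continuous in $\alpha$, $\nu$, the initial state, and the functions $G_e$ in the $C^1$ topology.

We show that for the solution of Step 2 the common kernel of the $\hat l_a$ is a line in $E\oplus Y_0$. An element of this kernel gives a solution of
\begin{equation}\label{forced}
\delta\xi''-L\,\delta\xi=K\xi'+2Q(\xi,\xi')
\end{equation}
such that each $\delta\xi_e$ vanishes at the turning points of $e$. By (S1) the quadratic forcing is nonresonant. Hence
\[
\delta\xi=\tau f_0(\vartheta)+f_1(\vartheta)+f_2(\xi,\xi'),
\]
where $f_0$ is linear in the cosines, $f_1$ is linear in the cosines and sines, and $f_2$ is bilinear.

Letting $\tau\to\infty$ shows that $(f_0)_e=0$ on $H_e$ for every $e$, so $f_0=0$ by ($*$). Under the half-turn $f_1$ is odd and $f_2$ is even. So $(f_1)_e$ and $(f_2)_e$ vanish on $H_e$ separately, and \eqref{forced} splits into an odd and an even part.

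\emph{The odd part.} By ($*$), $f_1=Z\xi'$ for a linear map $Z$ of $E$ with $(Zx)_e=\lambda_ex_e$ for all $e$. Equation \eqref{forced} gives
\begin{equation}\label{comm}
K=ZL-LZ .
\end{equation}
Opposite links have the same $\lambda_e$. The functionals $x_e$ along an undirected cycle satisfy exactly one linear relation, so $\lambda_e$ is constant on each cycle. It therefore has one value $\lambda_{\mathcal B}$ on each block $\mathcal B$. Write $K=L_h$ with $h_e=\kappa_e^1\cot\varphi_e^*$. By \eqref{comm}, the functional
\begin{equation}\label{row}
\big((K+LZ-\lambda_{\mathcal B}L)x\big)_s=\sum_{e\to s}\big(h_e+\sigma_e(\lambda_e-\lambda_{\mathcal B})\big)x_e
\end{equation}
is the same for all $s\in\mathcal B$. No node outside $\mathcal B$ is adjacent to two nodes of $\mathcal B$, so \eqref{row} involves only the coordinates $x_r$ with $r\in\mathcal B$. Its coefficients give (H1). Property (H2) is the condition $B_0\kappa^1=0$. Thus $h\in\mathcal H$.

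Let two blocks $\mathcal B,\mathcal B'$ meet at a node $s$. Every link lies on a directed cycle, and this cycle stays in one block. So $s$ has incoming links $e$ in $\mathcal B$ and $e'$ in $\mathcal B'$. The vanishing of the outside coefficients in \eqref{row}, for both blocks, gives
\[
h_e=\sigma_e(\lambda_{\mathcal B'}-\lambda_{\mathcal B}),\qquad
h_{e'}=\sigma_{e'}(\lambda_{\mathcal B}-\lambda_{\mathcal B'}).
\]
If $\lambda_{\mathcal B}\ne\lambda_{\mathcal B'}$, then $h_e\ne0$ and $\sigma_eh_{e'}+\sigma_{e'}h_e=0$, contrary to (S3). Hence $Z$ is scalar and $K=0$. So $\kappa^1\in Y_1\cap Y_2=\{0\}$.

\emph{The even part.} Suppose that $\kappa^2\ne0$. Since $K_{\kappa^2}=0$ on $E$, all rows of the corresponding nonzero $m\times m$ matrix equal one vector with sum zero. This vector has at least two nonzero entries. So two nodes are adjacent to all others, and the graph is a single block.

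By ($*$) and the cycle argument above, $f_2(x,y)=\lambda(x)y$ for one $\lambda\in E^*$. Inserting this into \eqref{forced} gives
\[
2Q(x,y)=\lambda(Lx)\,y+2\lambda(y)\,Lx .
\]
The left side is symmetric. For $i\ne j$, comparing the coefficients of $u^j$ in $Q(u^i,u^j)$ and $Q(u^j,u^i)$ yields $(\omega_i^2-2\omega_j^2)\lambda(u^i)=0$. By (S1), $\lambda=0$ and $Q=0$. Thus $\sum_{e\to s}(\kappa^2)_e(x_e)^2$ does not depend on $s$. The forms $(x_r-x_s)^2$, taken over unordered pairs, are linearly independent, and the pair $\{r,s\}$ does not occur in the sum for a third node. Hence $\kappa^2=0$, a contradiction.

So $\kappa^1=\kappa^2=0$, and $\delta\xi$ is a multiple of $\xi'$. Since $B_0$ maps $Y_0$ isomorphically onto $E$, this leaves exactly a line of initial data $(x,\kappa^0)$.

\medskip\noindent\emph{Step 5. The set $\mathcal S$.}
Let $a$ be a turning point of a link entering $s$, and $b$ a turning point of a link $e'$, with angles $\vartheta^a$ and $\vartheta^b$. In the limit system
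\begin{equation}\label{gram}
l_b(y_a)=\sum_j\frac{u_{e'}^jv_s^j}{\omega_j}\sin(\vartheta_j^b-\vartheta_j^a).
\end{equation}
Fix one of the two angle vectors so that not all of its sines vanish. As a function of the other, \eqref{gram} then contains a cosine term by (S2). By ($*$) it does not vanish identically on the relevant set $H_e$. It is analytic and odd under the half-turn, so its zero set in $H_e$ is nowhere dense.

We now select turning points one at a time. Each avoids the angles with all sines zero and the finitely many nowhere dense zero sets created by the earlier choices. By Steps 3 and 4, such a choice can always increase the rank of the $y_a$ until it is $n$, and the rank of the $\hat l_a$ until it is $n-1$. We obtain a finite set $\mathcal S$ with these ranks and with $g_{ab}:=l_a(y_b)\ne0$ for $a\ne b$.

In the limit system $l_a$ agrees with $\hat l_a$ on $E\oplus Y_0$ and vanishes on $\ker B_0$. The matrix $(g_{ab})$ therefore has the odd rank $2(m-1)-1$. Suppose that all its principal $3\times3$ minors vanish, that is, $g_{ab}g_{bc}g_{ca}=-g_{ba}g_{cb}g_{ac}$. Fix $c$ and multiply each row $a\ne c$ by $-g_{ca}/g_{ac}$. The result is skew-symmetric, so it has even rank. This contradiction proves (R2).

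\medskip\noindent\emph{Step 6. Closing the orbit.}
The rank conditions and (R2) concern finitely many nondegenerate turning points, so they persist under small perturbations. First perturb $\sigma$ so that all $\omega_j$ are rational. By (S1), their least common period $T$ exceeds all times in $\mathcal S$ if the perturbation is small. Now every solution of \eqref{lim} is $T$-periodic, and $\Omega(T)=I$. All turning points remain nondegenerate, because the first mode still dominates.

The gradient of a turning value $\xi_e(\tau_a)$ with respect to the Fourier coefficients of $\xi$ is $(u_e^j\cos\omega_j\tau_a,\,u_e^j\sin\omega_j\tau_a)_j$. These gradients differ for different $\tau_a\in[0,T)$. After a small change of the initial state, the turning values of each link are therefore distinct.

For $a=(e,\tau_a)\in\mathcal S$, add to $G_e$ a multiple of $\varepsilon^{-1/2}h((y-\xi_e(\tau_a))/\varepsilon)$, where $h\ge0$ is a smooth bump function with $h(0)>0$. As in \eqref{abel}, the derivative of the state at time $T$ with respect to the multiplier tends to a positive multiple of $y_a$ as $\varepsilon\to0$. Fix this $\varepsilon$ so small that the derivatives span $\R^n$. By the implicit function theorem, for all small $(\alpha,\nu)$ there are multipliers, tending to zero with $(\alpha,\nu)$, for which the solution of \eqref{res} from the same initial state is $T$-periodic.

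For small $\alpha,\nu>0$ this solution has nondegenerate turning points with distinct values on each link, and it satisfies (R2). Its vectors $y_a$, $a\in\mathcal S$, span $\R^n$. Its covectors $l_a=\hat l_a\Theta_\alpha^{-1}$ have rank at least $n-1$ and annihilate the flow direction. So (R1) holds.

Fix $\nu$ and let $\alpha\to0$. The arcs in \eqref{scale} are disjoint, so turning values of different links are distinct as well. On the arc of $e$ we have $\Gamma_0=\Gamma^*(\varphi_e^*)+O(\alpha)$. Hence $\Gamma_0$ extends to a smooth rule with $|\Gamma_0-\Gamma^*|_0<\delta/2$. The periodic solution shrinks to $X^*$. It thus lies in $U$, and Liouville's formula with $\operatorname{div}(X^*)<0$ gives $0<\det A<1$. After a small shift of the time origin, the solution is rich.

Apply Lemma~\ref{lem2} with $\delta/2$, and then Lemma~\ref{lem1} on a compact neighborhood of the $M$ sets $P_g^j(\zeta^\circ+\mathcal C)$, $0\le j<M$. For small $\varepsilon$, the rule $\Gamma_\varepsilon$ realizes $F$ in $U$ with $X^\circ=X_0(0)+\varepsilon\zeta^\circ$. Here the $M$-th iterate is the first return, because the intermediate iterates are far from $\zeta^\circ$. All these properties persist when $\Gamma_\varepsilon$ is replaced by a sufficiently $C^{q+1}$-close trigonometric polynomial.\hfill$\blacksquare$

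\begin{IEEEproof}[Proof of Corollary~\ref{cor1}]
(a) Embed disjoint tori $\mathcal T_j$, $0\le j\le p-1$, in the open unit cube of $\R^p$. Let $F$ be the time-one map of a compactly supported vector field that vanishes on them and contracts their normal directions. They are normally attracting for the map $(F(x),0)$. By the persistence theorem for normally hyperbolic manifolds, which does not require invertibility \cite{BLZ}, every $C^1$-close map $\Pi$ has exponentially stable invariant $C^1$ tori nearby. On them $\Pi$ is $C^1$-close, hence isotopic, to the identity. Their suspensions are thus tori of dimension $j+1$. Restoring the common rotation gives dimension $j+2\le m+d-2$.

(b) Let $F$ be a rescaled product of $\lfloor p/2\rfloor$ planar diffeomorphisms with Plykin attractors \cite{KH}, times a contraction if $p$ is odd. The map $(F(x),0)$ has a trapping region on which the cone criterion holds, with $z$ counted as a stable direction. The criterion can be written as strict inequalities for the derivative alone, so it persists under $C^1$-small perturbations, as does the trapping region.

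(c) Let $F$ be the product of the given diffeomorphism and a linear contraction of $\R^{m-3}$.
\end{IEEEproof}

\begin{remark}[Amplitude]\label{amp}
The proof of Theorem~\ref{main} does not use $\gamma>0$. Apply it to \eqref{quo} with $\gamma=0$ and $\bar w=0$. The resulting rule still realizes $F$ for small $\gamma$ and $\bar w$. Multiplying the strengths by $\omega$ and the rule by $\omega^2$, and dividing time by $\omega$, multiplies $\gamma$ and $\bar w$ by $\omega$. So, if closeness to $\Gamma^*$ and $X^*$ is not required, the prescribed motion of the strengths can have arbitrarily large amplitude for any given $\gamma$ and $\bar w$.
\end{remark}

\subsection{Examples}

Consider $N\ge3$ all-to-all coupled oscillators with the Hebbian rule $\Gamma^*=\cos$, partitioned into single oscillators. Choose generic phases $\theta_i^*$, as close together as desired, and put
\[
k_{ij}^*=\frac\mu\gamma\cos(\theta_j^*-\theta_i^*),\qquad
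w_i=w_0-\frac{\mu}{2\gamma}\sum_j\sin2(\theta_j^*-\theta_i^*).
\]
This is a locked state. It is regular, because $k_{ij}^*\cos(\theta_j^*-\theta_i^*)\ge0$. Here $m+d=N^2$. Hence rules arbitrarily close to the Hebbian one in $|\cdot|_0$ produce stable tori of dimension $N^2-2$, and others produce attracting sets with $\lfloor(N^2-3)/2\rfloor$ unstable directions. For five oscillators these numbers are $23$ and $11$. With static coupling the whole phase space would have dimension five.

The smallest case is the directed ring of three oscillators, with $m=d=3$. For any frequencies, including identical ones, suitable rules give stable four-dimensional tori or uniformly hyperbolic chaos.

\section{Learning rule design for stable multi-cluster behavior}\label{sec4}

The sets in Corollary~\ref{cor1} attract within the cluster manifold $\mathcal M$. If some cluster has more than one oscillator, the directions transversal to $\mathcal M$ must be stabilized too. The construction does not use the values of $\Gamma$ near zero, and these values govern the links inside clusters. We can therefore use the mechanism of strong intra-cluster coupling from \cite{FSM2}.

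\begin{corollary}\label{cor2}
Let (A1), (A2), and (B) hold, and assume that
\begin{itemize}
\item[(C)] every cluster has a node from which all its other nodes can be reached along links inside the cluster.
\end{itemize}
Then for each conclusion in Corollary~\ref{cor1}(a) and (b) there is a smooth rule for which the corresponding subsets of $\mathcal M$ are asymptotically stable for the full network \eqref{net}. Near these sets, the phase errors inside the clusters decay exponentially.
\end{corollary}

\begin{IEEEproof}
Take $U$ bounded and so small that all $\varphi_e$ stay away from a closed arc around zero. Change the rule of Corollary~\ref{cor1} inside this arc so that it equals a constant $H>0$ near zero. This does not affect \eqref{quo} over $U$.

Choose a reference oscillator in each cluster and a reference link for each link of the graph of clusters. Let $\tilde\theta$ collect the phase errors with respect to the reference oscillators. Let $\tilde k$ collect the deviations of the inter-cluster strengths from their references and of the intra-cluster strengths from $\mu H/\gamma$. Then $\mathcal M=\{\tilde\theta=0,\ \tilde k=0\}$. Over $U$, up to terms of second order in $(\tilde\theta,\tilde k)$,
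\[
\dot{\tilde\theta}=\frac{\mu H}{\gamma}L_{in}\tilde\theta+O(\|\tilde\theta\|+\|\tilde k\|),\qquad
\dot{\tilde k}=-\gamma\tilde k+O(\|\tilde\theta\|),
\]
with constants independent of $H$. Here $L_{in}$ is the negative Laplacian of the intra-cluster links, acting on the errors. It is Hurwitz by (C).

Let $P>0$ solve $L_{in}^\top P+PL_{in}=-I$. For large $H$, Young's inequality shows that $V=\tilde\theta^\top P\tilde\theta+\|\tilde k\|^2$ satisfies $\dot V\le-\gamma V$ near $\mathcal M$ over $U$. The reference variables obey \eqref{quo} up to a perturbation $O(\sqrt V)$. A smooth Lyapunov function of the compact asymptotically stable set of \eqref{quo} shows that, for initial states close to this set, they stay close to it and converge to it.
\end{IEEEproof}

For example, take five all-to-all coupled oscillators with $w_1=w_2$, $w_3=w_4$, and the clusters $\{1,2\}$, $\{3,4\}$, $\{5\}$. Then $m=3$, $d=6$, and all conditions hold. Under the weak-plasticity condition of \cite{FSM} this formation is carried by a three-dimensional torus. By Corollary~\ref{cor2}, other rules carry the same formation on stable tori of any dimension from two to seven, or on a stable chaotic set with three unstable directions.

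\section{Discussion and outlook}\label{sec5}

Under (A1), (A2), and (B), the local form of the learning rule leaves essentially no restriction on the small-scale mutual dynamics of the clusters, apart from the contraction of volume. Each link between clusters can contribute one dimension to an attractor. The reduction of the strengths to functions of the phases, as in \cite{FSM}, therefore cannot extend to all rules. Near a regular locked state, uniform closeness to a given rule does not guarantee it either.

The result is an existence theorem. The rules have large derivatives, we give no bound on their degree, and the guaranteed basins of attraction are small in the phase directions. The phase differences between clusters stay bounded in all our constructions. It remains open whether the same dimensions occur for clusters with different mean frequencies, and how the largest dimension of an attractor depends on the number of harmonics of $\Gamma$ or on a bound for $\Gamma'$.

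\end{document}
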